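\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\supn}[1]{\lVert #1 \rVert_{\infty}}
\DeclareMathOperator{\hel}{hel}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{An elementary proof of posterior contraction for constrained deep Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the contraction theorems of Bachoc and Lagnoux for constrained deep Gaussian processes, in density estimation and in classification. The proof rests on the Cauchy--Schwarz inequality and on the independence of the sum and the difference of two independent copies of a Gaussian process. It uses no sieves, entropy bounds or tests, and neither Gaussian concentration nor the Gaussian correlation inequality. Under the original assumptions, it yields the original rates, together with an exponential bound for finite samples.
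\end{abstract}

\section{Introduction}

Gaussian processes are a standard source of priors on unknown functions. A process can be exponentiated and normalized to give a random density, or passed through a link function to give a random classification probability. For such priors, van der Vaart and van Zanten \cite{vdVvZ} showed that the posterior contracts at rate $\varepsilon_n$ as soon as a concentration function, evaluated at $\varepsilon_n$, is at most $n\varepsilon_n^2$.

Deep Gaussian processes \cite{DL} are compositions of Gaussian processes. Bachoc and Lagnoux \cite[Theorems 3.1 and 3.2]{BL} extended the above result to compositions whose layers are conditioned to have bounded values and derivatives. Their proof obtains sieves of small entropy from \cite[Theorem 2.1]{vdVvZ}, which depends on Borell's isoperimetric inequality \cite{Borell}. It controls the constraints with Royen's Gaussian correlation inequality \cite{Royen} and Tsirelson's theorem on Gaussian suprema \cite{Tsirelson}. It concludes with \cite[Theorem 8.9]{GvdV}, which depends on the existence of uniformly powerful tests against Hellinger balls.

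Conditioned deep Gaussian priors have also been studied in regression \cite{FSH} and in inverse problems \cite{AD}. Sieves and tests are known to be unnecessary when the likelihood is raised to a power smaller than one \cite{WH,Zhang,BPY}. Castillo and Randrianarisoa \cite{CR} take this route for deep Gaussian processes in regression, and reach a standard posterior by adding a prior on the noise variance. Neither device applies to the posterior of \cite{BL}. For standard posteriors, Walker, Lijoi and Pr\"unster \cite{WLP} avoid tests, but they need a cover of the model and a bound on the sum of the square roots of its prior masses.

In this article, we prove the two theorems of \cite{BL} directly. The idea is the following. Let $Z$ collect the Gaussian layers, let $L(Z)$ be the likelihood ratio, and let $Z'$ be an independent copy of $Z$. At the cost of one small ball probability, we may restrict to the event that $Z'$ is uniformly small. We then apply the Cauchy--Schwarz inequality to
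\[
L(Z)=\frac{L(Z)}{\sqrt G}\,\sqrt G,
\qquad \text{where } G=\sqrt{L(Z+Z')\,L(Z-Z')}.
\]
The first factor compares nearby densities, so its second moment is moderate. Since $Z+Z'$ and $Z-Z'$ are independent, the second factor produces an integral of $\sqrt L$, and the expectation of $\sqrt L$ over the data is exponentially small far from the truth. This one step replaces the sieves, the entropy bound, the isoperimetric inequality and the tests. We have not found it in the literature.

The other ingredients are familiar, and we prove them all. The use of $\sqrt L$ comes from the works \cite{WH,WLP} cited above. Second moments of likelihood ratios serve to compare nearby densities in \cite{NJG}, and negative moments serve to control the denominator of Bayes' formula in \cite{SW}. Rotating two Gaussian copies is a classical device, used for instance by Fernique \cite{Fernique}. Our substitute for Royen's inequality, Lemma \ref{lem:corr}, is a crude variant of the weak correlation inequalities of Schechtman, Schlumprecht and Zinn \cite{SSZ} and of Li \cite{Li}.

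Section \ref{sec:setting} describes the prior and its concentration function. The two theorems are stated in Section \ref{sec:main}, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:inter} states two intermediate results, and Appendix \ref{app:proofs} contains all the proofs.

\section{Setting and notation}\label{sec:setting}

\subsection{Constrained deep Gaussian priors}

Fix an integer $H\ge2$ and positive integers $d_1=d,d_2,\dots,d_H$. Put $d_{H+1}=1$ and
\[
\mathcal I=\{(h,i);\ 1\le h\le H,\ 1\le i\le d_{h+1}\}.
\]
Let $\B$ be the space of families $z=(z_{h,i})_{(h,i)\in\mathcal I}$, where $z_{h,i}\colon[-1,1]^{d_h}\to\R$ is continuous, and continuously differentiable if $h\ge2$. We write $z_h=(z_{h,1},\dots,z_{h,d_{h+1}})$ and
\[
\supn{z}=\max_{h,i}\supn{z_{h,i}},
\qquad
\supn{\partial z}=\max_{h\ge2,\,i,\,j}\supn{\partial_j z_{h,i}},
\]
where $\partial_j$ is the $j$th partial derivative. With the norm $\supn z+\supn{\partial z}$, the space $\B$ is a separable Banach space. Its Borel $\sigma$-field is generated by the evaluations $z\mapsto z_{h,i}(t)$.

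Let $Z=(Z_{h,i})$ be a random element of $\B$ whose components are independent centered Gaussian processes. Fix constants $K_{h,i,j}>0$ for $(h,i)\in\mathcal I$ with $h\ge 2$ and for $1\le j\le d_h$. Call $K_{\min}$ the smallest and $K_{\max}$ the largest. The constraint set $\B_c$ consists of the $z\in\B$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:constraints}
\supn{z_{h,i}}\le1\quad\text{if } h\le H-1,
\qquad
\supn{\partial_j z_{h,i}}\le K_{h,i,j}\quad\text{if } h\ge2.
\end{equation}
Lemma \ref{lem:corr} below shows that $\P(Z\in\B_c)>0$. The prior $\Pi$ is the law of $Z$ given $Z\in\B_c$. By independence, this amounts to conditioning each component on its own constraints. The constrained deep Gaussian process of \cite{BL} is the function
\begin{equation}\label{eq:composition}
C_z=z_H\circ\dots\circ z_1\colon[-1,1]^d\to\R,
\end{equation}
with $z$ drawn from $\Pi$.

\subsection{The concentration function}

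The true layers form a family $z_0\in\B$. As in \cite{BL}, we assume throughout that
\begin{equation}\label{eq:truth}
\eta:=1-\max_{h\le H-1,\,i}\supn{z_{0,h,i}}>0
\qquad\text{and}\qquad
\supn{\partial z_0}\le K_{\min}/2.
\end{equation}
In particular, $z_0\in\B_c$.

The reproducing kernel Hilbert space $\HH_{h,i}$ of $Z_{h,i}$ is the set of functions $g(t)=\E[\xi Z_{h,i}(t)]$, where $\xi$ lies in the $L^2$-closed linear span of the values of $Z_{h,i}$. Its norm is given by $\norm g_{\HH_{h,i}}^2=\E[\xi^2]$; see \cite[Section 2.1]{RKHS}. Almost surely convergent Gaussian sequences converge in $L^2$, so these functions are continuous, and continuously differentiable if $h\ge2$. For $\varepsilon>0$ and $h\ge2$, and with $\inf\emptyset=\infty$, let
\begin{align*}
R_{1,i}(\varepsilon)&=\inf\bigl\{\norm g^2_{\HH_{1,i}};\ \supn{g-z_{0,1,i}}<\varepsilon\bigr\},\\
R_{h,i}(\varepsilon)&=\inf\Bigl\{\norm g^2_{\HH_{h,i}};\ \supn{g-z_{0,h,i}}<\frac\varepsilon2,\
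\max_j\supn{\partial_j g-\partial_j z_{0,h,i}}<\frac{K_{\min}}4\Bigr\}.
\end{align*}
The concentration function introduced in \cite[Equation (8)]{BL} is
\begin{align}
\Phi_{c,z_0}(\varepsilon)={}&\frac32\sum_{(h,i)\in\mathcal I}R_{h,i}(\varepsilon)
-2\sum_{i=1}^{d_2}\log\P(\supn{Z_{1,i}}<\varepsilon)\notag\\
&-2\sum_{\substack{(h,i)\in\mathcal I\\ h\ge2}}
\biggl(\log\P\Bigl(\supn{Z_{h,i}}\le\frac\varepsilon2\Bigr)
+\sum_{j=1}^{d_h}\log\P\Bigl(\supn{\partial_jZ_{h,i}}\le\frac{K_{\min}}4\Bigr)\biggr).\label{eq:Phi}
\end{align}
We use it only through the following consequence of the independence of the components:
\begin{equation}\label{eq:Phi:lower}
\Phi_{c,z_0}(\varepsilon)\ge\frac12\sum_{(h,i)\in\mathcal I}R_{h,i}(\varepsilon)-2\log\P(\supn Z\le\varepsilon).
\end{equation}
In \cite{BL}, each $z_{0,h,i}$ is also assumed to lie in a closure of $\HH_{h,i}$, which makes the infima finite. We do not need this as a separate assumption.

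\section{Posterior contraction in the two models}\label{sec:main}

In both models, $\Pi_n$ is the posterior distribution of $z$ under the prior $\Pi$ after $n$ observations, and $\E_0$ is the expectation over the observations.

\subsection{Density estimation}

For a continuous function $f$ on $[-1,1]^d$, let $p_f=e^f/\int_{[-1,1]^d}e^{f(t)}dt$. We observe an i.i.d.\ sample $X_1,\dots,X_n$ with density $p_0=p_{C_{z_0}}$. The Hellinger distance between two densities with respect to a measure $\mu$, here the Lebesgue measure, is defined by
\[
\hel(p,q)^2=\int(\sqrt p-\sqrt q)^2d\mu=2-2\int\sqrt{pq}\,d\mu.
\]
The second assertion of the following theorem is \cite[Theorem 3.1]{BL}.

\begin{theorem}\label{th:density}
There are finite constants $c_0$ and $M_0$, depending only on the law of $Z$ and on the $K_{h,i,j}$, with the following property. If \eqref{eq:truth} holds, $0<\varepsilon\le\eta/3$, $\Phi_{c,z_0}(\varepsilon)\le n\varepsilon^2$ and $M\ge M_0$, then
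\begin{equation}\label{eq:density}
\E_0\,\Pi_n\bigl(\hel(p_{C_z},p_0)>M\varepsilon\bigr)\le c_0\,e^{-M^2n\varepsilon^2/10}.
\end{equation}
In particular, let $\varepsilon_n>0$ satisfy $\varepsilon_n\to0$, $n\varepsilon_n^2\to\infty$ and $\Phi_{c,z_0}(\varepsilon_n)\le n\varepsilon_n^2$. Then $\Pi_n(\hel(p_{C_z},p_0)>M_n\varepsilon_n)\to0$ in probability whenever $M_n\to\infty$.
\end{theorem}

\subsection{Classification}

Let $\Psi\colon\R\to(0,1)$ be differentiable, with $\Psi'/(\Psi(1-\Psi))$ bounded. We observe i.i.d.\ copies $(U_1,V_1),\dots,(U_n,V_n)$ of a pair $(U,V)\in[-1,1]^d\times\{0,1\}$ such that $V=1$ with conditional probability $f_0(U)$ given $U$, where $f_0=\Psi\circ C_{z_0}$. The law of $U$ is arbitrary, and $\norm\cdot_{2,U}$ denotes the associated $L^2$ norm. The second assertion below is \cite[Theorem 3.2]{BL}.

\begin{theorem}\label{th:classif}
Under the conditions of Theorem \ref{th:density}, with $M_0$ now depending also on $\Psi$,
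\begin{equation}\label{eq:classif}
\E_0\,\Pi_n\bigl(\norm{\Psi\circ C_z-f_0}_{2,U}>M\varepsilon\bigr)\le c_0\,e^{-M^2n\varepsilon^2/20}.
\end{equation}
In particular, for $(\varepsilon_n)$ as in Theorem \ref{th:density}, $\Pi_n(\norm{\Psi\circ C_z-f_0}_{2,U}>M_n\varepsilon_n)\to0$ in probability whenever $M_n\to\infty$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The contraction theorems of \cite{BL} follow from two elementary properties of Gaussian processes: invariance under rotation, and the formula for a shift of the mean. The rate condition is unchanged, so upper bounds on $\Phi_{c,z_0}$ for particular processes can be used exactly as in \cite[Section 4]{BL}. As there, the layers have a fixed Gaussian law and the constraints are fixed. We have not addressed adaptation or the removal of the constraints.

\appendix

\section{Intermediate results}\label{app:inter}

From now on, $\P$ and $\E$ refer to $Z$ and its copies, with the observations held fixed. A covariance computation shows that, if $Z'$ is an independent copy of $Z$, then
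\begin{equation}\label{eq:rotation}
\frac{Z+Z'}{\sqrt2}\quad\text{and}\quad\frac{Z-Z'}{\sqrt2}\quad\text{are independent copies of } Z.
\end{equation}

\subsection{Contraction from two ball probabilities}

We treat both models at once. Let $(q_z)_{z\in\B}$ be positive probability densities with respect to a $\sigma$-finite measure $\mu$, with $(z,x)\mapsto q_z(x)$ measurable. Suppose that, for some $\Lambda\ge1$,
\begin{equation}\label{eq:lip}
\supn{\log q_z-\log q_w}\le\Lambda\supn{z-w}
\qquad\text{for } z\in\B_c,\ w\in\B.
\end{equation}
Note that only one of the two points has to satisfy the constraints. For an i.i.d.\ sample $X_1,\dots,X_n$ with density $q_0=q_{z_0}$, Bayes' formula reads
\[
\Pi_n(A)=\frac{\E[\one_{A\cap\B_c}(Z)L(Z)]}{\E[\one_{\B_c}(Z)L(Z)]},
\qquad\text{where } L(z)=\prod_{k=1}^n\frac{q_z(X_k)}{q_0(X_k)}.
\]

\begin{theorem}\label{th:general}
Assume \eqref{eq:lip}. Let $r,\rho>0$ and $\delta=\Lambda r$, and suppose that
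\[
a=\P(\supn Z\le r)\qquad\text{and}\qquad b=\P(Z\in\B_c,\ \supn{Z-z_0}\le r)
\]
are positive. Then
\[
\E_0\,\Pi_n\bigl(\hel(q_z,q_0)>\rho+\delta\bigr)\le(ab)^{-2/5}\,e^{-n(\rho^2-3\delta^2)/5}.
\]
\end{theorem}

The proof uses nothing about $Z$ and $\B_c$ beyond \eqref{eq:rotation} and \eqref{eq:lip}. It therefore applies equally to a single unconstrained process with continuous paths.

\subsection{The two ball probabilities are lower bounded}

\begin{theorem}\label{th:mass}
There is a constant $c>0$, depending only on the law of $Z$ and on $K_{\min}$, such that, under \eqref{eq:truth} and for $0<\varepsilon\le\eta/3$,
\[
\P(\supn Z\le3\varepsilon)\ge e^{-\Phi_{c,z_0}(\varepsilon)/2},
\qquad
\P(Z\in\B_c,\ \supn{Z-z_0}\le3\varepsilon)\ge c\,e^{-\Phi_{c,z_0}(\varepsilon)}.
\]
\end{theorem}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{th:general}}

\begin{lemma}\label{lem:chi}
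If two positive densities satisfy $\supn{\log p-\log q}\le\delta$, then
\[
\int\frac{p^2}q\,d\mu\le e^{\delta^2}\qquad\text{and}\qquad\hel(p,q)\le\delta.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:chi}]
The ratio $y=p/q$ satisfies $(y-e^{-\delta})(y-e^\delta)\le0$, that is, $y^2\le2y\cosh\delta-1$. Integrating against $q$ gives $\int p^2/q\,d\mu\le2\cosh\delta-1$, which is at most $e^{\delta^2}$ by comparison of power series. For the second bound, square and integrate
\[
|\sqrt p-\sqrt q|\le(1-e^{-\delta/2})\sqrt{\max(p,q)}\le\frac\delta2\sqrt{p+q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
Let
\[
A=\{z\in\B_c;\ \hel(q_z,q_0)>\rho+\delta\},
\qquad
F=\{w\in\B;\ \hel(q_w,q_0)>\rho\}.
\]
We have to bound $\E_0[N/D]$, where $N=\E[\one_A(Z)L(Z)]$ and $D=\E[\one_{\B_c}(Z)L(Z)]$. All the integrands are nonnegative, so $\E$ and $\E_0$ may be exchanged. In particular, $\E_0D\le1$, and $0<D<\infty$ almost surely.

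\medskip
$\bullet$ First, consider the numerator. Let $Z'$ be an independent copy of $Z$ and put
\[
Z_\pm=Z\pm Z',\qquad G=\sqrt{L(Z_+)L(Z_-)},\qquad \Omega=\{Z\in A,\ \supn{Z'}\le r\}.
\]
On $\Omega$, \eqref{eq:lip} gives $\supn{\log q_Z-\log q_{Z_\pm}}\le\delta$. Hence $Z_+$ and $Z_-$ both belong to $F$, by Lemma \ref{lem:chi} and the triangle inequality. By \eqref{eq:rotation}, $Z_+$ and $Z_-$ are independent and identically distributed. Therefore
\[
\E[\one_\Omega G]\le\E[\one_F(Z_+)\one_F(Z_-)G]=W^2,
\qquad\text{where } W=\E\bigl[\one_F(Z_+)\sqrt{L(Z_+)}\bigr].
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:key}
aN=\E[\one_\Omega L(Z)]\le\sqrt T\,W,
\qquad\text{where } T=\E\bigl[\one_\Omega L(Z)^2/G\bigr].
\end{equation}
For $w\in F$, we have $\E_0\sqrt{L(w)}=(1-\hel(q_w,q_0)^2/2)^n\le e^{-n\rho^2/2}$. Thus
\begin{equation}\label{eq:W}
\E_0W\le e^{-n\rho^2/2}.
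\end{equation}
In $\E_0T$ the density $q_0$ cancels. The arithmetic--geometric mean inequality and Lemma \ref{lem:chi} then give
\begin{equation}\label{eq:T}
\E_0T=\E\biggl[\one_\Omega\Bigl(\int\frac{q_Z^2}{\sqrt{q_{Z_+}q_{Z_-}}}\,d\mu\Bigr)^n\biggr]
\le\E\biggl[\one_\Omega\Bigl(\int\Bigl(\frac{q_Z^2}{2q_{Z_+}}+\frac{q_Z^2}{2q_{Z_-}}\Bigr)d\mu\Bigr)^n\biggr]
\le e^{n\delta^2}.
\end{equation}

$\bullet$ Second, consider the denominator. Let $B=\{z\in\B_c;\ \supn{z-z_0}\le r\}$. By Cauchy--Schwarz, $b^2\le D\,\E[\one_B(Z)/L(Z)]$. For $z\in B$, \eqref{eq:lip} and Lemma \ref{lem:chi} give $\E_0[1/L(z)]=(\int q_0^2/q_z\,d\mu)^n\le e^{n\delta^2}$. Hence
\begin{equation}\label{eq:D}
\E_0[1/D]\le e^{n\delta^2}/b.
\end{equation}

$\bullet$ Third, we combine the bounds. Since $N/D\le1$, we have $N/D\le(N/D)^{2/5}$. By \eqref{eq:key} and H\"older's inequality,
\[
\E_0[N/D]\le a^{-2/5}\,\E_0\bigl[T^{1/5}W^{2/5}D^{-2/5}\bigr]
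\le a^{-2/5}(\E_0T)^{1/5}(\E_0W)^{2/5}(\E_0[1/D])^{2/5}.
\]
Inserting \eqref{eq:W}, \eqref{eq:T} and \eqref{eq:D} proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{th:mass}}

The first lemma makes $Z$ and its derivatives small simultaneously.

\begin{lemma}\label{lem:corr}
For $s,t>0$ and $u,v\in\B$,
\[
\P(\supn Z\le2s,\ \supn{\partial Z}\le2t)\ge\P(\supn{Z-u}\le s)^2\;\P(\supn{\partial(Z-v)}\le t)^2.
\]
Given $s$ and $t$, one can choose $u$ and $v$ so that both factors are positive. In particular, $\P(Z\in\B_c)>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:corr}]
Let $Y_0,Y_1,Y_2$ be independent copies of $Z$. For $k=1,2$, let
\[
E_k=\Bigl\{\Bigl\lVert\frac{Y_k+Y_0}{\sqrt2}-u\Bigr\rVert_\infty\le s,\quad
\Bigl\lVert\partial\Bigl(\frac{Y_k-Y_0}{\sqrt2}-v\Bigr)\Bigr\rVert_\infty\le t\Bigr\}.
\]
By \eqref{eq:rotation}, $\P(E_1)^2$ is the right-hand side of the claimed inequality. Given $Y_0$, the events $E_1$ and $E_2$ are independent and equally likely. Thus
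\[
\P(E_1\cap E_2)=\E\bigl[\P(E_1\mid Y_0)^2\bigr]\ge\P(E_1)^2.
\]
On $E_1\cap E_2$, the triangle inequality shows that $Y=(Y_1-Y_2)/\sqrt2$ satisfies $\supn Y\le2s$ and $\supn{\partial Y}\le2t$. Since $Y$ has the law of $Z$, the inequality follows.

By separability, countably many balls of radius $\min(s,t)$ cover $\B$. One of them has positive probability, and we may take its center for $u$ and $v$. The last assertion follows with $s=1/2$ and $t=K_{\min}/2$.
\end{proof}

The second lemma is the classical consequence of the Cameron--Martin formula for symmetric sets; see for instance \cite[Theorem 3.1]{LiShao}.

\begin{lemma}\label{lem:shift}
Let $g=(g_{h,i})$ with $g_{h,i}\in\HH_{h,i}$, and let $\sigma^2=\sum_{(h,i)\in\mathcal I}\norm{g_{h,i}}_{\HH_{h,i}}^2$. For every Borel set $S\subset\B$ such that $S=-S$,
\[
\P(Z\in g+S)\ge e^{-\sigma^2/2}\,\P(Z\in S).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
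Let $\xi$ be the sum of the Gaussian variables representing the $g_{h,i}$. By independence, $\E[\xi^2]=\sigma^2$ and $\E[\xi Z_{h,i}(t)]=g_{h,i}(t)$. For every finite linear combination $\ell$ of evaluations, it follows that $\E[e^{\ell(Z)-\xi-\sigma^2/2}]=\E[e^{\ell(Z-g)}]$. So weighting $\P$ by $e^{-\xi-\sigma^2/2}$ turns the law of $Z$ into that of $Z-g$. As $(Z,\xi)$ and $(-Z,-\xi)$ have the same law,
\[
e^{\sigma^2/2}\,\P(Z-g\in S)=\E[\one_S(Z)e^{-\xi}]=\E[\one_S(Z)\cosh\xi]\ge\P(Z\in S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mass}]
We may assume that $\Phi_{c,z_0}(\varepsilon)<\infty$. The first bound is immediate from \eqref{eq:Phi:lower}. For the second, let
\[
S=\{w\in\B;\ \supn w\le2\varepsilon,\ \supn{\partial w}\le K_{\min}/4\}.
\]
Fix $v$, not depending on $\varepsilon$ or $z_0$, such that $c:=\P(\supn{\partial(Z-v)}\le K_{\min}/8)^2>0$. Lemma \ref{lem:corr} with $u=0$ gives $\P(Z\in S)\ge c\,\P(\supn Z\le\varepsilon)^2$.

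Let each $g_{h,i}$ satisfy the conditions in the infimum defining $R_{h,i}(\varepsilon)$. By \eqref{eq:truth}, every $z\in g+S$ satisfies
\[
\supn{z-z_0}\le3\varepsilon\le\eta,
\qquad
\supn{\partial z}\le\frac{K_{\min}}2+\frac{K_{\min}}4+\frac{K_{\min}}4=K_{\min},
\]
and so belongs to $\B_c$. Applying Lemma \ref{lem:shift} and optimizing over $g$, we obtain
\[
\P(Z\in\B_c,\ \supn{Z-z_0}\le3\varepsilon)
\ge c\,\exp\Bigl(-\frac12\sum_{(h,i)\in\mathcal I}R_{h,i}(\varepsilon)\Bigr)\P(\supn Z\le\varepsilon)^2.
\]
By \eqref{eq:Phi:lower}, this is at least $c\,e^{-\Phi_{c,z_0}(\varepsilon)}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:density}}

Theorem \ref{th:general} requires a density for every $z\in\B$. We extend \eqref{eq:composition} by truncating between the layers, as in the prior of \cite{CR}. Let $\tau$ replace each coordinate $x$ of a vector by $\max(-1,\min(x,1))$, and set
\[
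C_z=z_H\circ\tau\circ z_{H-1}\circ\dots\circ\tau\circ z_1\qquad\text{for } z\in\B.
\]
The map $(z,t)\mapsto C_z(t)$ is continuous. On $\B_c$ it agrees with \eqref{eq:composition}, so the prior and the posterior are unchanged. The next lemma is a version of \cite[Lemma C.7]{BL} in which one point is unconstrained.

\begin{lemma}\label{lem:composition}
Let $Q=K_{\max}\max_hd_h$. For $z\in\B_c$ and $w\in\B$,
\[
\supn{C_z-C_w}\le(1+Q)^{H-1}\supn{z-w}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:composition}]
Write $|\cdot|$ for the maximum norm of a vector. For $h\ge2$, the map $z_h\circ\tau$ is $Q$-Lipschitz for this norm, by \eqref{eq:constraints}. Hence, for $x,y\in\R^{d_h}$,
\[
|z_h(\tau x)-w_h(\tau y)|\le|z_h(\tau x)-z_h(\tau y)|+|z_h(\tau y)-w_h(\tau y)|\le Q|x-y|+\supn{z-w}.
\]
Also $|z_1(t)-w_1(t)|\le\supn{z-w}$. By induction, the outputs of layer $h$ differ by at most $(1+Q)^{h-1}\supn{z-w}$.
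\end{proof}

\begin{proof}[Proof of Theorem \ref{th:density}]
Consider first any model satisfying \eqref{eq:lip}, and let $M\ge15\Lambda$. We apply Theorem \ref{th:general} with $r=3\varepsilon$, $\delta=3\Lambda\varepsilon$ and $\rho=M\varepsilon-\delta$. Theorem \ref{th:mass} and $\Phi_{c,z_0}(\varepsilon)\le n\varepsilon^2$ give $ab\ge c\,e^{-3n\varepsilon^2/2}$. Since $\delta\le M\varepsilon/5$ and $M\ge15$,
\[
\rho^2-3\delta^2-3\varepsilon^2\ge\Bigl(\frac{16}{25}-\frac3{25}-\frac1{75}\Bigr)M^2\varepsilon^2\ge\frac{M^2\varepsilon^2}2.
\]
With $c_0=c^{-2/5}$, we conclude that
\begin{equation}\label{eq:final}
\E_0\,\Pi_n\bigl(\hel(q_z,q_0)>M\varepsilon\bigr)
\le c_0\,e^{-n(\rho^2-3\delta^2-3\varepsilon^2)/5}
\le c_0\,e^{-M^2n\varepsilon^2/10}.
\end{equation}

Now take $q_z=p_{C_z}$. Since $|\log\int e^f-\log\int e^g|\le\supn{f-g}$, we have $\supn{\log p_f-\log p_g}\le2\supn{f-g}$. By Lemma \ref{lem:composition}, \eqref{eq:lip} holds with $\Lambda=2(1+Q)^{H-1}$. So \eqref{eq:final} is \eqref{eq:density}, with $M_0=15\Lambda$. The second assertion follows by Markov's inequality, because $\varepsilon_n\le\eta/3$ and $M_n\ge M_0$ for all large $n$.
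\end{proof}

\subsection{Proof of Theorem \ref{th:classif}}

\begin{proof}[Proof of Theorem \ref{th:classif}]
Let $\mu$ be the product of the law of $U$ and the counting measure on $\{0,1\}$. Take $X_k=(U_k,V_k)$ and
\[
q_z(u,1)=\Psi(C_z(u)),\qquad q_z(u,0)=1-\Psi(C_z(u)).
\]
Let $\kappa\ge1$ bound $|\Psi'|/(\Psi(1-\Psi))$. Then $\log\Psi$ and $\log(1-\Psi)$ are $\kappa$-Lipschitz. By Lemma \ref{lem:composition}, \eqref{eq:lip} holds with $\Lambda=\kappa(1+Q)^{H-1}$. Since $q_z$ and $q_0$ are at most $1$,
\[
2\norm{\Psi\circ C_z-f_0}_{2,U}^2=\int(q_z-q_0)^2d\mu\le4\hel(q_z,q_0)^2.
\]
Hence \eqref{eq:final}, with $M/\sqrt2$ in place of $M$, gives \eqref{eq:classif} with $M_0=15\sqrt2\,\Lambda$. Markov's inequality again gives the second assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} K.~Abraham and N.~Deo. Deep Gaussian process priors for Bayesian inference in nonlinear inverse problems. arXiv:2312.14294.

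\bibitem{BL} F.~Bachoc and A.~Lagnoux. Posterior contraction rates for constrained deep Gaussian processes in density estimation and classification. arXiv:2112.07280, 2021.

\bibitem{BPY} A.~Bhattacharya, D.~Pati, and Y.~Yang. Bayesian fractional posteriors. \emph{Ann. Statist.}, 47:39--66, 2019.

\bibitem{Borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216, 1975.

\bibitem{CR} I.~Castillo and T.~Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737, 2024.

\bibitem{DL} A.~Damianou and N.~D. Lawrence. Deep Gaussian processes. In \emph{Proceedings of AISTATS}, 2013.

\bibitem{Fernique} X.~Fernique. Int\'egrabilit\'e des vecteurs gaussiens. \emph{C. R. Acad. Sci. Paris S\'er. A}, 270:1698--1699, 1970.

\bibitem{FSH} G.~Finocchio and J.~Schmidt-Hieber. Posterior contraction for deep Gaussian process priors. \emph{J. Mach. Learn. Res.}, 24(66):1--49, 2023.

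\bibitem{GvdV} S.~Ghosal and A.~W. van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

\bibitem{Li} W.~V. Li. A Gaussian correlation inequality and its applications to small ball probabilities. \emph{Electron. Commun. Probab.}, 4:111--118, 1999.

\bibitem{LiShao} W.~V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. In \emph{Handbook of Statistics}, volume 19, pages 533--597. North-Holland, 2001.

\bibitem{NJG} B.~Ning, S.~Jeong, and S.~Ghosal. Bayesian linear regression for multivariate responses under group sparsity. \emph{Bernoulli}, 26:2353--2382, 2020.

\bibitem{Royen} T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.}, 48:139--145, 2014.

\bibitem{SSZ} G.~Schechtman, Th.~Schlumprecht, and J.~Zinn. On the Gaussian measure of the intersection. \emph{Ann. Probab.}, 26:346--357, 1998.

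\bibitem{SW} X.~Shen and L.~Wasserman. Rates of convergence of posterior distributions. \emph{Ann. Statist.}, 29:687--714, 2001.

\bibitem{Tsirelson} B.~S. Tsirelson. The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.}, 20:847--856, 1976.

\bibitem{vdVvZ} A.~W. van der Vaart and J.~H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.}, 36:1435--1463, 2008.

\bibitem{RKHS} A.~W. van der Vaart and J.~H. van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. \emph{IMS Collections}, 3:200--222, 2008.

\bibitem{WH} S.~G. Walker and N.~L. Hjort. On Bayesian consistency. \emph{J. R. Stat. Soc. Ser. B}, 63:811--821, 2001.

\bibitem{WLP} S.~G. Walker, A.~Lijoi, and I.~Pr\"unster. On rates of convergence for posterior distributions in infinite-dimensional models. \emph{Ann. Statist.}, 35:738--746, 2007.

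\bibitem{Zhang} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34:2180--2210, 2006.

\end{thebibliography}

\end{document}
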